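\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,hyperref}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}

\begin{document}

\title{A Converse to the ICM Risk Aversion Theorems for Heads-Up Models of Poker Tournaments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gilbert showed that, under the Independent Chip Model (ICM), a fair bet between two players never helps either of them and never hurts a bystander. We prove a converse for heads-up models, in which pairs of players make fair bets for table stakes according to any rule that depends only on their two stacks. First, no such model in which the pairs are drawn uniformly has the first property. Second, a heads-up model with both properties, for all numbers of players and chips, allows only one-chip bets. With a fixed number of players and $S$ chips in play, its place probabilities are within $O(S^{-1/2})$ of those of the ICM. If they depend only on the fractions of chips held, they are exactly those of the ICM.
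\end{abstract}

\section{Introduction}

A poker tournament pays its players according to the order in which they run out of chips. Since the winner collects every chip but only part of the prize pool, players are advised to turn down gambles that merely break even in chips. They are also advised to welcome such gambles between their opponents. Gilbert \cite{gil} proved that both pieces of advice are correct under the Independent Chip Model (ICM), the standard formula for converting chips into money.

The ICM, however, is only a formula. One would like to know whether the advice is sound whenever chips move fairly among equally skilled players, or whether it is special to that formula.

We show that it is special. We consider every model in which pairs of players make fair bets for table stakes, with the frequency and distribution of the bets depending only on the two stacks involved. If both pieces of advice are always correct in such a model, then its expected prizes approach those of the ICM as the number of chips grows, uniformly over all positions with a given number of players. Thus, within this class, anyone who accepts the two principles has essentially accepted the ICM.

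\section{Models for the Movement of Chips}

The classical model is the Gambler's Ruin, in which two surviving players are drawn at random and toss a coin for one chip. Its probabilities for places other than first are hard to compute. Ferguson \cite{ferg} treated the Brownian limit for three players, and Swan and Bruss \cite{sb} gave a matrix method for the discrete game. Diaconis and Ethier \cite{de} compared the model with the ICM and showed that rare finishing orders can have probabilities of different orders of magnitude in the two. Further asymptotic results are in \cite{dw} and \cite{osc}. In the all-in model, the two players instead toss for the whole of the smaller stack. He and Holmes \cite{hh} found that a player can then sometimes reduce the chance of going out first by giving chips away, something that risk aversion rules out.

Rather than study one model at a time, we leave the rule of play arbitrary. A {\it position} is a vector $x=(x_1,\ldots,x_N)$ of positive integers, the stacks, and $S$ always denotes their sum. A {\it heads-up model} specifies, for all positive integers $a,b$ and all integers $w\ne0$, the rate $\nu_{a,b}(w)=\nu_{b,a}(-w)\ge0$ at which a player with $a$ chips wins $w$ chips from a given player with $b$ chips. We require only that
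$$\sum_w w\,\nu_{a,b}(w)=0,\qquad \sum_w\nu_{a,b}(w)>0,\qquad
\nu_{a,b}(w)=0\ \text{ if } |w|>\min\{a,b\}.$$
That is, the bets are fair, any two players may meet, and play is for table stakes. Each hand is chosen with probability proportional to its rate, and the same rates serve for every $N$ and $S$. We assume nothing about their growth or regularity. Both models above are included. Pots contested by three or more players are not.

Let $e_p$ be the $p$th unit vector and set
\begin{align*}
L_{pq}f(x)&=\sum_w\nu_{x_p,x_q}(w)\left[f(x+w(e_p-e_q))-f(x)\right],\qquad L=\sum_{p<q}L_{pq},\\
D_{pq}f(x)&=f(x+e_p-e_q)+f(x-e_p+e_q)-2f(x).
\end{align*}
Since $\sum x_p^2$ has positive drift, the tournament ends with probability 1. Let $V_k^i(x)$ be the probability that player $i$ finishes in the top $k$. We call these numbers the {\it place probabilities}. We also define them when one stack is 0, by placing that player last and letting the others play on. At every position, $LV_k^i=0$ and $\sum_iV_k^i=k$.

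A player with one chip, whom we call a {\it single}, can only toss a fair coin for it. We write $\rho(b)=\nu_{1,b}(\pm1)>0$ and scale the rates so that $\rho(1)=1$. In a {\it one-chip model} every bet is for one chip. We then write $r(a,b)=\nu_{a,b}(\pm1)$, so that $L_{pq}=r(x_p,x_q)D_{pq}$.

\section{The ICM and the Moran Model}

Under the ICM, the places are filled from the top, each going to one of the remaining players with probability proportional to his or her stack. Equivalently, the players receive independent exponential clocks with rates $x_1,\ldots,x_N$ and are ranked in the order the clocks ring. Let $U_k^i(x)$ be the resulting probability that player $i$ is in the top $k$. The history of the model in poker is given in \cite{de}. Outside poker it is the Plackett--Luce model, which is classically characterized by axioms on choices from subsets \cite{luce}, \cite{yel}. We know of no earlier characterization by attitudes toward risk.

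As in \cite{gil}, the expected winnings under any nonincreasing list of prizes are a constant plus a nonnegative combination of the place probabilities. So we need only consider tournaments that pay 1 to each of the top $k$. The two properties in question are the following, each required at every position.
\begin{itemize}
\item[(R)] {\it Risk aversion:} $D_{ij}V_k^i\le0$ for all $j\ne i$.
\item[(B)] {\it The bystander property:} $D_{jl}V_k^i\ge0$ for all distinct $i,j,l$.
\end{itemize}
These say that $V_k^i$ is concave as chips pass between $i$ and $j$, and convex as they pass between $j$ and $l$, up to and including the points where one of the two is broke. They are therefore equivalent to the statements that no fair bet between two players helps a participant, and that none hurts a bystander. Theorems 1 and 2 of \cite{gil} show that $U_k^i$ has both properties, with strict inequality for $2\le k\le N-1$. For $k=1$ and $k=N$ there is equality.

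One heads-up model does produce the ICM. In the {\it Moran model} of population genetics \cite{moran}, two chips are drawn at random and the first changes to the owner of the second. This is the one-chip model with $r(a,b)=ab$. The order in which types are lost under such neutral dynamics is well understood; see Littler \cite{lit} and the lookdown construction of Donnelly and Kurtz \cite{dk}. We will recover the connection from the following lemma, which we need later in any case. Its first part is the inclusion-exclusion argument of Block and Marschak \cite{bm}.

\begin{lem}\label{icm}
Fix a player $i$. For a set $T$ of at least two players that contains $i$, let $t=\sum_{p\in T}x_p$ and $f_T=x_i/t$.
\begin{itemize}
\item[(a)] $U_k^i$ is a linear combination of $1$ and the $f_T$, with coefficients independent of $x$. The same formula holds when one stack is $0$.
\item[(b)] In a one-chip model, at any position,
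$$Lf_T=\sum_{q\notin T}\sum_{p\in T}r(x_p,x_q)\,g_p,$$
for numbers $g_p$ with $|g_p|\le2/t^2$ and $\sum_{p\in T}x_pg_p=0$.
\end{itemize}
\end{lem}
\begin{proof}[Proof of Lemma]
Under the ICM, $f_T$ is the probability that $i$ finishes ahead of the rest of $T$. Inclusion-exclusion gives the probability that the players behind $i$ form any given set, and (a) follows.

For (b), $D_{pq}f_T=0$ unless exactly one of $p,q$ lies in $T$. If $p\in T$ and $q\notin T$, then $D_{pq}f_T=g_p$, where
$$g_i=-\frac{2(t-x_i)}{t(t^2-1)},\qquad g_p=\frac{2x_i}{t(t^2-1)}\quad(p\ne i).$$
These have the stated properties, since $1\le x_i\le t-1$.
\end{proof}

In the Moran model the lemma gives $LU_k^i=0$. Stopping at the first elimination and using induction on $N$, we see that $V_k^i=U_k^i$. In particular, there is a heads-up model with both (R) and (B).

\section{Risk Aversion Near a Large Stack}

We first see what (R) implies by itself when two places are paid and one player has nearly all of the chips. The next two lemmas enter the proofs of both theorems.

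\begin{lem}\label{giant}
Suppose (R) holds for $k=2$. Let player $G$ have $M$ chips, let the others have $s<S/4$ in all, and set $H=1-V_2^G$. Then, for each $i\ne G$,
$$0\le V_2^i-\frac{x_i}{s}\le H\le\frac{8s^2}{S^2}.$$
\end{lem}
\begin{proof}[Proof of Lemma]
By concavity, $V_2^i(x)$ is at least $x_i/(x_i+x_j)$ times its value after all of $j$'s chips are handed to $i$. Repeating this until $i$ has just one opponent $l$, we obtain
\begin{equation}\label{absorb}
V_2^i(x)\ge\frac{x_i}{S-x_l}\qquad(l\ne i)
\end{equation}
at every position. Taking $l=G$ shows that the differences $V_2^i-x_i/s$ are nonnegative. Their sum is $H$, so each is at most $H$.

To bound $H$, let $P$ be the sum of $x_px_q$ over all pairs of players other than $G$. A fair bet involving $G$ preserves the mean of $P$, and any other fair bet lowers it. Thus $P$ is a supermartingale. Play until $G$ has only one opponent or the opponents' total $s$ is at least $S/4$. We claim that $H\le16P/S^2$ at that time.

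In the first case $H=0$. In the second, $s<S/2$ because one hand can at most double $s$. Let $l$ be the opponent with the most chips and let $u=s-x_l$. Then (\ref{absorb}) gives $H\le u/(M+u)\le2u/S$, while
$$P=\frac12\sum_{p\ne G}x_p(s-x_p)\ge\frac{su}{2}\ge\frac{Su}{8}.$$
This proves the claim. Since $H$ is a martingale, $H\le16P/S^2\le8s^2/S^2$ at the start.
\end{proof}

\begin{lem}\label{rates}
Suppose (R) holds for $k=2$. Fix $a$ and let $M\to\infty$. Then, for every $w$,
\begin{equation}\label{additive}
\nu_{a,M}(w)=a\,\nu_{1,M}(w)+O\!\left(\frac{1+\rho(M)}{M^2}\right).
\end{equation}
In a one-chip model, moreover,
\begin{equation}\label{relative}
r(a,M)=a\,\rho(M)\left(1+O(M^{-2})\right).
\end{equation}
\end{lem}
\begin{proof}[Proof of Lemma]
Let player 1 have $a$ chips, let $G$ have $M$, and add $m$ singles, where $1\le m\le2a$. Let $F=x_1/s$. By Lemma~\ref{giant}, $V_2^1=F+O(M^{-2})$ both at this position and after any one hand. Bets not involving $G$ preserve the mean of $F$, and their rates do not depend on $M$. Setting $\mu=\nu_{a,M}-a\,\nu_{1,M}$, we compute
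\begin{equation}\label{cauchy}
LF=\frac ms\sum_w\frac{w\,\mu(w)}{s+w},\qquad s=a+m.
\end{equation}
Since $LV_2^1=0$, this is $O\left(M^{-2}\left(1+\rho(M)+\sum_w|\mu(w)|\right)\right)$. The Cauchy matrix $(1/(s+w))$, with $a<s\le3a$ and $1\le|w|\le a$, is invertible. Hence $\sum_w|\mu(w)|$ satisfies the same bound, and (\ref{additive}) follows.

For (\ref{relative}), take $m=1$, call the single player 2, and let $E=(r(a,M)+\rho(M))/M^2$. By (R), neither $L_{12}V_2^1$ nor $L_{12}V_2^2$ is positive. Their sum is
$$L_{12}H=-(L_{1G}+L_{2G})H=O(E),$$
so each is $O(E)$. Therefore $(L_{1G}+L_{2G})V_2^1=O(E)$, and so $LF=O(E)$. By (\ref{cauchy}), $r(a,M)-a\rho(M)=O(E)$, which gives (\ref{relative}).
\end{proof}

This is already enough to dispose of the usual models.

\begin{thm}\label{uniform}
Suppose the total rates $\sum_w\nu_{a,b}(w)$ of a heads-up model lie between two positive constants, as they do when the next pair to exchange chips is drawn uniformly. Then, in some tournament paying two equal prizes, a player can strictly increase his or her expected winnings by a fair bet with one opponent. The same is true in every one-chip model with rates of the form $r(a,b)=\varphi(a)\varphi(b)$, other than the Moran model.
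\end{thm}
\begin{proof}
Suppose (R) holds for $k=2$. In the first case, $\rho$ lies between two positive constants. By (\ref{additive}), the total rate for stacks $a$ and $M$ is $2a\rho(M)+o(1)$ as $M\to\infty$, which is impossible for large $a$. In the second case, (\ref{relative}) gives $\varphi(a)=a\varphi(1)$ for all $a$.
\end{proof}

In the Gambler's Ruin, three players and eight chips suffice for an example. The probabilities of going out first are as follows, as one can check by substituting them into $LV_2^i=0$.

\begin{center}
\begin{tabular}{|c|c|}
\hline
Chip Counts & Probabilities, Multiplied by 206283\\
\hline
1, 1, 6 & 101303,\ 101303,\ 3677\\
1, 2, 5 & 134871,\ 60381,\ 11031\\
1, 3, 4 & 146503,\ 37639,\ 22141\\
2, 2, 4 & 88473,\ 88473,\ 29337\\
2, 3, 3 & 96605,\ 54839,\ 54839\\
\hline
\end{tabular}
\end{center}

With stacks of 1, 2, and 5 and two prizes of 1, the shortest stack expects $0.3462$. Tossing a coin for one chip with the middle stack raises this to $0.3536$.

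\section{Recovering the ICM}

We now add the bystander property and turn to the {\it bubble}, the case $k=N-1$. Let $h_i=1-V_{N-1}^i$ be the probability that player $i$ goes out first. We drop the subscript when the player is understood. In the next two lemmas we assume (R) and (B) on the bubble.

\begin{lem}\label{compare}
Let $i,j,l$ be distinct players and let $h=h_i$.
\begin{itemize}
\item[(a)] Moving chips from $j$ to $i$ does not increase $h$.
\item[(b)] If $x'$ is obtained from a position $x$ by redividing the chips of $j$ and $l$, then
$$h(x')\ge\min\{x_j'/x_j,\ x_l'/x_l\}\,h(x).$$
In particular, moving one chip from $j$ to $l$ at most doubles $h$ and, unless it eliminates $j$, at most halves it.
\item[(c)] Dividing the chips of $j$ and $l$ more evenly does not decrease $h$.
\end{itemize}
\end{lem}
\begin{proof}[Proof of Lemma]
As chips pass from $j$ to $i$, $h$ is convex and nonnegative and ends at 0. This gives (a). As they pass between $j$ and $l$, $h$ is concave, nonnegative, and symmetric about the even division. This gives (b) and (c).
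\end{proof}

Our method is to seat a large crowd of singles. One of them is then eliminated so quickly that a larger stack rarely goes out first, and the probability that it does reveals the individual rates.

If $i$ has $n$ singles among his or her opponents, the bets between them contribute $-n(n-1)h$ to $Lh$. By (B), no other pair of opponents makes a positive contribution. By Lemma~\ref{compare}(a), neither do the hands that $i$ wins. Hence
\begin{equation}\label{upper}
n(n-1)\,h(x)\le\sum_{q\ne i}\sum_{w>0}\nu_{x_i,x_q}(-w)\,h(x-we_i+we_q).
\end{equation}

For a finite list $y=(y_1,\ldots,y_m)$ of positive integers, let $h_n(z;y)$ be the value of $h$ when $i$ has $z$ chips and faces the stacks in $y$ together with $n$ singles. Thus $h_n(0;y)=1$. Unless we say otherwise, $n\to\infty$ with all the other arguments fixed.

\begin{lem}\label{crowd}
\begin{itemize}
\item[(a)] $h_n(z;y)=O(n^{-z})$.
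\item[(b)] No hand moves more than two chips.
\item[(c)] If $b+b'=c+c'$ and all four numbers are at least $B\ge1$, then
$$h_n(z;b,b',y)-h_n(z;c,c',y)=O(n^{-B}).$$
\end{itemize}
\end{lem}
\begin{proof}[Proof of Lemma]
We prove (a) by induction on $z$, the case $z=0$ being trivial. Pass chips from the stacks in $y$ to distinct singles until no opponent has more than two. By Lemma~\ref{compare}(b), this changes $h$ by a bounded factor. Player $i$ now loses one chip at total rate $O(n)$, loses two at total rate $O(1)$, and cannot lose more. The right side of (\ref{upper}) is therefore $O(n^{2-z})$, as required.

For (b), suppose $\nu_{z,b}(-w)>0$ with $w>0$. Facing a stack $b$ and $n$ singles, player $i$ may lose $w$ chips to that stack in the first hand and then lose $z-w$ hands in a row to singles. The total rate of play is $O(n^2)$ throughout, so this has probability at least a positive multiple of $n^{-2-(z-w)}$. By (a), $w\le2$.

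For (c), let $j$ and $l$ hold the two stacks, and suppose $(c,c')$ is the more even division. When we pass to it from $(b,b')$, Lemma~\ref{compare}(c) shows that $h_p$ does not decrease for any $p\ne j,l$. Since $\sum_ph_p=1$, the total increase is at most the original value of $h_j+h_l$. This is $O(n^{-B})$ by (a).
\end{proof}

We can now prove our main result. It needs the two properties for only two kinds of prize structure.

\begin{thm}\label{main}
Suppose a heads-up model satisfies (R) for $k=2$, and both (R) and (B) for $k=N-1$, for all numbers of players and chips. Then it is a one-chip model with $r(a,b)=O(ab)$, and there are constants $\alpha>0$ and $\beta$ such that
\begin{equation}\label{form}
r(a,b)=\alpha ab+\beta\min\{a,b\}+O(1)\qquad\text{uniformly for }|a-b|\ge2.
\end{equation}
Furthermore, there are constants $C_N$, depending only on the model and on $N$, such that
\begin{equation}\label{close}
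\left|V_k^i(x)-U_k^i(x)\right|\le\frac{C_N}{\sqrt S}
\end{equation}
for all $i$ and $k$ and every position $x$ with $N$ players and $S$ chips.
\end{thm}

\begin{proof}
By Lemma~\ref{crowd}(c), a short stack in a crowd can barely tell how two larger stacks are divided. We will turn this into exact identities among the rates and combine them with Lemma~\ref{rates}. We will then show that the remaining differences from the Moran model have little effect.

\medskip
\noindent{\it Step 1: An identity among the rates.}
Let $z_0\ge2$ be the least $z$ such that $\nu_{z,b}(-2)>0$ for some $b$, with $z_0=\infty$ if there is none. Let $\pi_z=\rho(1)\cdots\rho(z)$ and $\pi_0=1$. Terms involving $z-2$ are to be omitted below when $z=1$. By Lemma~\ref{crowd}(a) and (b), the equation $Lh=0$ reads
\begin{multline*}
n(n-1)h_n(z;y)=n\rho(z)\,h_{n-1}(z-1;2,y)\\
+\sum_q\nu_{z,y_q}(-2)\,h_n(z-2;y+2e_q)+O(n^{1-z}).
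\end{multline*}
By induction on $z$, for all integers $1\le z\le z_0$,
\begin{equation}\label{limit}
\lim_{n\to\infty}n^zh_n(z;y)=\pi_z+\pi_{z-2}\sum_q\nu_{z,y_q}(-2).
\end{equation}
The sum vanishes when $z<z_0$.

Now let $b+b'=c+c'$, with all four numbers at least $z+2$. For a function $g$ of one stack, write $\delta g=g(b)+g(b')-g(c)-g(c')$, and let $\delta_w$ be this quantity for $g=\nu_{z,\,\cdot\,}(-w)$. Let $i$ have $z$ chips and face two players $j,l$, a list $y$, and $n$ singles. We subtract the equation $Lh=0$ with $(x_j,x_l)=(c,c')$ from the same equation with $(x_j,x_l)=(b,b')$. There are four kinds of terms.

Bets involving neither $j$ nor $l$ have the same rates in both equations, with total $O(n^2)$. By Lemma~\ref{crowd}(c), the corresponding values of $h$ differ by $O(n^{-z-2})$. Bets of $j$ or $l$ with each other or with a member of $y$ have bounded rates and involve only values that are $O(n^{-z})$. In a bet of $j$ or $l$ with a single, either the single is eliminated and $h=0$, or the single wins a chip. In the latter case the four possible values of $h$ agree to within $O(n^{-z-1})$. Finally, in bets of $j$ or $l$ with $i$, only the values after $i$ loses can exceed $O(n^{-z})$. For a loss of a given size, these agree to within $O(n^{-z-2})$. Altogether,
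\begin{multline}\label{identity}
\delta_2\,h_n(z-2;b+2,b',y)+\delta_1\,h_n(z-1;b+1,b',y)\\
=n\,\delta\rho\left[2h_n(z;b,b',y)-h_{n-1}(z;b-1,b',2,y)\right]+O(n^{-z}).
\end{multline}

\medskip
\noindent{\it Step 2: Every bet is for one chip.}
Suppose $z_0$ is finite. Take $z=z_0$ and choose $b_0$ with $\nu_{z,b_0}(-2)>0$. Multiplying (\ref{identity}) by $n^{z-2}$ and letting $n\to\infty$ shows that $\delta_2=0$. Multiplying it instead by $n^{z-1}$ and using (\ref{limit}), we find
$$\delta_1\pi_{z-1}=\delta\rho\Big[C+\pi_{z-2}\sum_q\nu_{z,y_q}(-2)\Big],$$
where $C$ does not depend on $y$. Comparing the empty list with $y=(b_0)$ gives $\delta\rho=0$. Since we may take $(b,b')=(c+1,c-1)$ and $c'=c$, the function $\rho$ is affine on the integers at least $z+2$. Thus $\rho(M)=O(M)$, and (\ref{additive}) shows that $\nu_{z,M}(-2)\to0$ as $M\to\infty$.

On the other hand, $h_n(z;b_0,2M-b_0)\le h_n(z;M,M)$ for $M\ge b_0$, by Lemma~\ref{compare}(c). By (\ref{limit}), $\nu_{z,b_0}(-2)\le2\nu_{z,M}(-2)$. This contradiction shows that $z_0=\infty$, so we have a one-chip model.

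\medskip
\noindent{\it Step 3: The form of the rates.}
Equations (\ref{limit}) and (\ref{identity}) now give $\delta_1=\rho(z)\,\delta\rho$ for every $z$. Hence there are affine functions $\ell_z$ with
$$r(z,b)=\rho(z)\rho(b)+\ell_z(b)\qquad(b\ge z+2).$$
Comparing with (\ref{relative}), for each fixed $z$,
\begin{equation}\label{affine}
(z-\rho(z))\,\rho(M)=\ell_z(M)+O(\rho(M)/M^2).
\end{equation}
It follows that $\rho(M)=(\alpha M+\beta)(1+O(M^{-2}))$ for some $\alpha$ and $\beta$. Indeed, this is trivial if $\rho(z)=z$ for all $z$, and otherwise we apply (\ref{affine}) to a $z$ with $\rho(z)\ne z$. Since $\rho>0$, either $\alpha>0$, or $\alpha=0$ and $\beta>0$.

Write $\rho(b)=\alpha b+\beta+\eta(b)$, so that $\eta(b)=O(1/b)$. By (\ref{affine}), the affine function $\ell_z(M)-(z-\rho(z))(\alpha M+\beta)$ tends to 0, so it vanishes identically. Therefore
$$r(z,b)=z(\alpha b+\beta)+\rho(z)\eta(b)\qquad(b\ge z+2).$$
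The last term is $O(z/b)$ uniformly, which gives (\ref{form}).

\medskip
\noindent{\it Step 4: The constant $\alpha$ is positive.}
Suppose $\alpha=0$, so that $\beta>0$ and $\rho$ is bounded. Here we let the stacks grow with the crowd. Take $n=m^2$ and $Z=m^3$ with $m\to\infty$, and for $0\le t\le4$ set
$$u_t=h_n(2Z+t;\,3Z,\,4Z-t),\qquad v_t=h_n(2Z+t;\,Z,\,6Z-t).$$
These numbers are positive, and Lemma~\ref{compare}(b) and (c) give $1\le u_t/v_t\le3$.

Consider $Lh=0$ at the position defining $u_t$, where $t\ge1$. Bets other than those between two singles have total rate $O(Z)=o(n^2)$. Any hand that $i$ does not lose leaves $h$ at most $2u_t$. By Lemma~\ref{compare}(b), a loss by $i$ to either large stack leads to the value $(1+o(1))u_{t-1}$, and a loss to a single leads to at most $2u_{t-1}$. By (\ref{form}), the losses to the two large stacks have total rate $4\beta Z+O(1)$. The losses to singles have total rate $O(n)=o(Z)$. The same reasoning applies to $v_t$, with $3\beta Z$ in place of $4\beta Z$. Thus
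$$n^2u_t\sim4\beta Z\,u_{t-1},\qquad n^2v_t\sim3\beta Z\,v_{t-1}.$$
It follows that $u_4/v_4\sim(4/3)^4\,u_0/v_0$. This is impossible because $(4/3)^4>3$.

\medskip
\noindent{\it Step 5: The rates for nearly equal stacks.}
To prove $r(a,b)=O(ab)$, it remains to consider $r=r(z,b)$ with $z$ large and $|z-b|\le1$. Take $n=Kz$ for a positive integer $K$, and set
$$u=h_n(z;b,4z),\qquad \tilde u=h_n(z;b+z,3z),\qquad u'=h_n(z-1;b+1,4z).$$
Then $u\le\tilde u$ by Lemma~\ref{compare}(c). At the position defining $\tilde u$, (\ref{form}) shows that $i$ loses chips at total rate at most $CKz^2$, with $C$ independent of $K$ and $z$. By Lemma~\ref{compare}(b), each such loss leads to a value of at most $4u'$. By (\ref{upper}), we can therefore fix $K$ so that $u\le u'/4$ for all large $z$.

At the position defining $u$, the total rate of play is $2r+O(z^2)$. So $Lh=0$ gives
$$(2r+O(z^2))\,u\ge ru'\ge4ru.$$
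Since $u>0$, we conclude that $r=O(z^2)$.

\medskip
\noindent{\it Step 6: Comparison with the ICM.}
Fix $N$. Constants may now depend on $N$, and we may assume $S$ is large. We will construct a function $\Lambda$ with $0\le\Lambda\le C/\sqrt S$ such that, at every position,
\begin{equation}\label{drift}
|LU_k^i|\le C\,L\Lambda.
\end{equation}
This will suffice. If $X$ is the vector of stacks at the first elimination, then (\ref{drift}) and optional stopping give
$$\left|E[U_k^i(X)]-U_k^i(x)\right|\le C\left(E[\Lambda(X)]-\Lambda(x)\right)\le C^2/\sqrt S.$$
Since $V_k^i(x)=E[V_k^i(X)]$, inequality (\ref{close}) follows by induction on $N$.

The function $\Lambda$ has two ingredients. Let $\varepsilon(u)=1$ for $u\le\sqrt S$ and $\varepsilon(u)=1/\sqrt S$ otherwise, and set
$$\psi(v)=\sum_{u=1}^S\frac{\varepsilon(u)}{u}\max\{u-v,0\}\qquad(v\ge0).$$
Then $0\le\psi\le2\sqrt S$, and the second difference of $\psi$ at $v$ is $\varepsilon(v)/v$ for $1\le v\le S$.

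Next, call two players {\it close} if their stacks differ by at most 1. For any two players $p,q$, let $d=x_p-x_q$ and $\sigma=x_p+x_q+\sqrt S$, and set
$$\Gamma_{pq}=\frac{\kappa(d)}{\sigma^2}+\frac7\sigma,\qquad\kappa(d)=|d-1|+|d|+|d+1|.$$
Then $0\le\Gamma_{pq}\le10/\sqrt S$. We claim that every second difference $D_{jl}\Gamma_{pq}$ is nonnegative, and that it is at least $2/\sigma^2$ if $p$ and $q$ are close and the bet involves either of them.

The function $\kappa$ is even and convex, with second difference 2 when $|d|\le1$. This proves the claim for a bet between $p$ and $q$, which fixes $\sigma$. A bet of $p$ or $q$ with a third player changes both $d$ and $\sigma$ by one. The second difference of $\kappa(d)\sigma^{-2}$ is then the sum of $\sigma^{-2}$ times that of $\kappa$, a nonnegative multiple of that of $\sigma^{-2}$, and two products of first differences. Since $\kappa$ changes by at most 3 in a step, these two products total at least
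$$-3\left(\frac1{(\sigma-1)^2}-\frac1{(\sigma+1)^2}\right)=-\frac{12\sigma}{(\sigma^2-1)^2}.$$
As $\sigma\ge3$, this is outweighed by the second difference $14/(\sigma(\sigma^2-1))$ of $7/\sigma$. The claim follows.

Now set
$$\Lambda=\frac1S\sum_p\psi(x_p)+\sum_{p<q}\Gamma_{pq}.$$
Every bet makes a nonnegative contribution to the drift of every summand. If $q$ is close to some player $p_0$, the claim gives
\begin{equation}\label{near}
L\Lambda\ge\frac{2}{(x_{p_0}+x_q+\sqrt S)^2}\sum_{p\ne q}r(x_p,x_q).
\end{equation}
Let $a$ and $b\ge S/N$ be the smallest and largest stacks. If they are not close, then $r(a,b)\ge\alpha aS/(2N)$ by (\ref{form}), and so
\begin{equation}\label{far}
L\Lambda\ge\frac{\alpha}{2N}\,\varepsilon(a).
\end{equation}

By Lemma~\ref{icm}, to prove (\ref{drift}) we need only show that
$$\Delta=\sum_{p\in T}r(x_p,x_q)\,g_p=O(L\Lambda)$$
for each set $T$ and each $q\notin T$. Recall that $t$ is the number of chips held by $T$, so $\varepsilon(t)\le\varepsilon(a)$. There are three cases.

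Suppose $q$ is close to no member of $T$. Then $r(x_p,x_q)=\alpha x_px_q+O(t)$ for $p\in T$. Since $\sum x_pg_p=0$ and $|g_p|\le2/t^2$, we have $\Delta=O(1/t)=O(\varepsilon(t))$. The smallest and largest stacks are not close, so (\ref{far}) applies.

Suppose $q$ is close to some $p_0\in T$, so that $x_q\le t$, and suppose $t\le\sqrt S$. By Step 5, each $r(x_p,x_q)$ is $O(t^2)$, so $\Delta=O(1)=O(\varepsilon(t))$. Since $a\le\sqrt S$ and $b\ge S/N$, inequality (\ref{far}) applies again.

Finally, suppose $q$ is close to some $p_0\in T$ and $t>\sqrt S$. Then $x_{p_0}+x_q+\sqrt S\le3t$, and (\ref{near}) gives $|\Delta|\le9L\Lambda$. This establishes (\ref{drift}), and with it the theorem.
\end{proof}

Theorem~\ref{main} leaves some freedom in the rates, and we do not know whether any heads-up model besides the Moran model has both properties. That freedom has no effect on expected winnings if, as under the ICM, the denomination of the chips is irrelevant.

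\begin{cor}\label{exact}
Suppose the place probabilities of a heads-up model depend only on the fractions of the chips that the players hold. Then the model satisfies (R) and (B) for all $k$, and for all numbers of players and chips, if and only if its place probabilities are exactly those of the Independent Chip Model.
\end{cor}

\begin{proof}
The ICM has both properties by \cite{gil}. Conversely, if the model has both, then for every positive integer $m$,
$$\left|V_k^i(x)-U_k^i(x)\right|=\left|V_k^i(mx)-U_k^i(mx)\right|\le\frac{C_N}{\sqrt{mS}}.$$
Let $m\to\infty$.
\end{proof}

\end{document}
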